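\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\ave}{ave}
\let\hat\widehat

\title{Inverse regression for matrix elliptical predictors:\\ minimax rates without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix elliptical sliced inverse regression (MESIR) estimates the row and column reduction subspaces of a heavy-tailed $p\times q$ predictor. Its existing error bound needs two moments and is at best of order $p^{7/6}q^{1/6}n^{-1/3}$. We construct an estimator of the row subspace with error of order $\{p/(n\lambda)\}^{1/2}+(pq)^{1/2}/(n\lambda)$, where $\lambda$ measures the signal. The bound is non-asymptotic, holds for an arbitrary radial law with unknown location and scatter, and uses no smoothness of the inverse regression curve. A matching minimax lower bound shows that both terms are necessary, even for normal predictors. For square matrices and a signal of constant order, the sufficient sample size drops from $n\gg p^4$ to $n\gg p$. We also sharpen the rate of the eigenvalue-calibrated Kendall's tau matrix from $pn^{-1/2}$ to $\{p/(nq)\}^{1/2}$, and show that MESIR itself attains $(p/n)^{1/2}+q/n$ with two moments and a fixed number of slices. Dimension selection and tensor predictors are also treated.
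\end{abstract}

\section{Introduction}

Images and multichannel recordings are naturally stored as matrices, and often have more entries than there are observations. Sufficient dimension reduction for such a predictor $X\in\R^{p\times q}$ and a real response $Y$ looks for $B_1\in\R^{p\times d_1}$ and $B_2\in\R^{q\times d_2}$, of full column rank, such that
\begin{equation}\label{model}
Y\perp\!\!\!\perp X\mid B_1^\top XB_2 .
\end{equation}
The targets are the row subspace $\Span(B_1)$, the column subspace $\Span(B_2)$ and the central tensor subspace $\Span(B_2\otimes B_1)$. Li, Kim and Altman (2010) introduced this formulation. They and Ding and Cook (2015) adapted the sliced inverse regression of Li (1991) to it.

For light-tailed vector predictors the attainable accuracy is well understood. Lin et al.\ (2021) and Huang, Tian and Lin (2023) gave minimax rates in terms of the smallest signal eigenvalue. Slicing can be avoided (Zhu, Zhu and Feng, 2010), and Liu, Zhang and Li (2026) proved the operator-norm rate $(p/n)^{1/2}$ for kernel inverse-regression matrices with sub-Gaussian predictors. For elliptical vectors, Wang, Ni and Tsai (2008) removed moment conditions by dividing by the Mahalanobis norm, and Chen, Zhang and Zhou (2022) used multivariate Kendall's tau. Solea, Christou and Song (2026) used conditional spatial signs for functional data.

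The closest work is that of Guo, Li, Wang and Zhou (2026), who proposed MESIR for matrix elliptical predictors and who review further robust vector methods. Their Theorem~1 and Corollary~1 bound the errors of the estimated inverse-regression operator and of the row subspace by
\begin{equation}\label{old}
O_p\bigl(p^{3/2}q^{1/2}H^{-1}+pH^{1/2}n^{-1/2}\bigr),
\end{equation}
where $H$ is the number of slices. They assume two moments, $p=o(n^{1/2})$, a smooth inverse regression curve, and narrow slices with separated means. For the best $H$, the order in \eqref{old} is $p^{7/6}q^{1/6}n^{-1/3}$, which vanishes only if $n\gg p^{7/2}q^{1/2}$. The $t_2$ and Cauchy predictors in their simulations are outside this theory.

We make four contributions. First, we estimate the same row subspace at the rate
\begin{equation}\label{rate}
\psi_n(\lambda)=\Bigl(\frac{p}{n\lambda}\Bigr)^{1/2}+\frac{(pq)^{1/2}}{n\lambda},
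\end{equation}
with none of the moment, smoothness or slicing conditions above. Here $\lambda$ is the smallest nonzero eigenvalue of a new inverse-regression matrix. It is positive whenever MESIR identifies the subspace, and is bounded below under the usual signal condition for sliced inverse regression. Consistency then needs only $n\gg p+(pq)^{1/2}$. Second, we prove that \eqref{rate} is the minimax rate jointly in $n,p,q$ and $\lambda$. Third, we improve the error bound for the scatter estimator of Guo et al.\ by the factor $(pq)^{1/2}$, and extend its range from $p=o(n^{1/2})$ to $p=o(nq)$. Fourth, we obtain the rate $(p/n)^{1/2}+q/n$ for the unmodified MESIR estimator with a fixed number of slices.

Rates of the form \eqref{rate} were found by Cai and Zhang (2018) for a low-rank matrix observed with independent additive noise. Deleting the diagonal of a Gram matrix, which we also do, is an established device for unbalanced problems (Florescu and Perkins, 2016; Cai et al., 2021). In our problem the noise depends on the signal through an unknown link, and the weights are estimated from the same sample. The lower bound must also keep the marginal law of $X$ elliptical.

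\subsection{Notation}

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{L^s}=(\E\|A\|^s)^{1/s}$. The $j$th largest eigenvalue of $A$ is $\lambda_j(A)$, and $P_B$ is the orthogonal projector onto $\Span(B)$. The symbol $\top$ also denotes adjoints, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ in Assumption~\ref{a1} and may change between occurrences. Throughout, $p\ge2$ and $n\ge4$.

\section{Methodology}

\subsection{Preliminaries}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
\begin{equation}\label{ell}
X=M+\xi\,\Sigma^{1/2}U\Omega^{1/2},\qquad \tr\Sigma=p,\quad\tr\Omega=q .
\end{equation}
Here $U$ is uniform on the unit Frobenius sphere and $\xi>0$ is independent of $U$. For a pair $e=(i,j)$ put $D_e=X_i-X_j$, and let $\ave_e$ denote the average over all pairs $i<j$. The row Kendall's tau matrix of He et al.\ (2025) is
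\[
\hat K=p\ave_e\bigl(D_eD_e^\top/\|D_e\|_F^2\bigr),\qquad K=\E\hat K .
\]
With $\hat u_1,\dots,\hat u_p$ an orthonormal eigenbasis of $\hat K$, Guo et al.\ solve
\begin{equation}\label{cal}
\hat\sigma_a=p\ave_e\frac{\|\hat u_a^\top D_e\|^2}{\sum_b\|\hat u_b^\top D_e\|^2/\hat\sigma_b}\quad(a=1,\dots,p),\qquad\sum_a\hat\sigma_a=p .
\end{equation}
This is a fixed-basis version of the equation of Tyler (1987). Their calibrated matrix is $\hat\Sigma=\sum_a\hat\sigma_a\hat u_a\hat u_a^\top$. We set $\hat\Sigma=I_p$ if \eqref{cal} has no unique positive solution.

Given slice means $\hat M_1,\dots,\hat M_H$, MESIR applies $\hat\Sigma^{-1}$ to the $d_1$ leading eigenvectors of
\begin{equation}\label{mesir}
\hat K^{\rm IR}=\frac{2p}{H(H-1)}\sum_{s<s'}\frac{(\hat M_s-\hat M_{s'})(\hat M_s-\hat M_{s'})^\top}{\|\hat M_s-\hat M_{s'}\|_F^2}.
\end{equation}
Call the result $\hat B_1^{\rm M}$. The population counterpart $K^{\rm IR}$ is the row Kendall's tau matrix of $\E(X\mid Y)$.

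\subsection{Inverse regression with normalized differences}

In \eqref{mesir} the data are averaged before they are normalized, so extreme observations still enter the slice means. We normalize first. Let $F$ be the distribution function of $Y$ and define
\[
\rho_{ij}=\frac{\|\Sigma^{-1/2}D_{ij}\|_F}{(pq)^{1/2}},\qquad S_{ij}=\frac{D_{ij}}{\rho_{ij}},\qquad T_{ij}=\bigl(F(Y_i),\log\rho_{ij}\bigr).
\]
With $k(z,z')=\exp(-\|z-z'\|^2/2)$ on $\R^2$, our inverse-regression matrix is
\[
\Lambda=\E\{k(T_{12},T_{34})\,S_{12}S_{34}^\top\}.
\]
It always exists, because $S_{12}$ is bounded. Keeping the radius in $T_{12}$ ensures that normalization loses no direction of $\E(X\mid Y)$.

Let $\cH$ be the reproducing kernel Hilbert space of $k$ and $\phi(z)=k(z,\cdot)$. Then $\|\phi(z)\|=1$ and $\|\phi(z)-\phi(z')\|\le\|z-z'\|$. For $W\in\R^{p\times q}$ and $\beta\in\cH$, let $W\otimes\beta:\R^q\otimes\cH\to\R^p$ be the operator $y\otimes f\mapsto\langle\beta,f\rangle Wy$. In this notation,
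\[
\Lambda=\Gamma\Gamma^\top,\qquad\Gamma=\E\{S_{12}\otimes\phi(T_{12})\}.
\]

Define $\hat\rho_{ij},\hat S_{ij},\hat T_{ij}$ by substituting $\hat\Sigma$ and the empirical distribution function $\hat F$. With $m=\lfloor n/2\rfloor$ and $e_i=(2i-1,2i)$, set
\begin{equation}\label{est}
\hat\Lambda=\frac1{m(m-1)}\sum_{1\le i\ne j\le m}k(\hat T_{e_i},\hat T_{e_j})\,\hat S_{e_i}\hat S_{e_j}^\top .
\end{equation}
The omitted terms $i=j$ would add a bias of order $q/n$. One may average \eqref{est} over any set of permutations of the sample fixed in advance, and all results below cover such averages. Our estimator $\hat B_1$ is $\hat\Sigma^{-1}$ times the matrix of the $d_1$ leading eigenvectors of $\hat\Lambda$. It requires no estimate of $M$, $\Omega$ or $B_2$. Transposing the data gives $\hat B_2$.

\subsection{Structural dimension selection}

Put $b_t=\{t(t+q)\}^{1/2}/n$. The eigenvalues of $\hat\Lambda$ beyond the $d_1$th will be seen to be at most of order $b_p$. We therefore take
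\[
\hat d_1=\#\{j:\lambda_j(\hat\Lambda)>\tau\}
\]
for a threshold $\tau$ of larger order, such as $\tau=b_p^{1/2}$.

\section{Theoretical Analysis}

We state the results for the row mode. Interchanging $p$ and $q$ gives the column versions.

\begin{assumption}\label{a1}
Relations \eqref{model} and \eqref{ell} hold, and all eigenvalues of $\Sigma$ and $\Omega$ lie in $[\kappa^{-1},\kappa]$.
\end{assumption}

\begin{assumption}\label{a2}
The signal $\lambda=\lambda_{d_1}(\Lambda)$ is positive.
\end{assumption}

The law of $\xi$ is unrestricted, $Y$ may be discrete, and $\lambda$ may tend to zero. The next condition describes the classical setting. It is used only in Proposition~\ref{p1}(iii) and Theorem~\ref{t4}.

\begin{assumption}\label{a3}
For a constant $C_0$, every entry of $X$ has variance at most $C_0$. There is a partition of $\R$ into $H\le C_0$ intervals $J_s$ with $\PP(Y\in J_s)\ge1/C_0$, whose means $M_s=\E(X\mid Y\in J_s)$ satisfy
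$\lambda_{d_1}\{\sum_{s<s'}(M_s-M_{s'})(M_s-M_{s'})^\top\}\ge1/C_0$.
\end{assumption}

We begin with identification.

\begin{proposition}\label{p1}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] We have $\Span(\Lambda)\subseteq\Span(\Sigma B_1)$ and $\|\Lambda\|\le C$.
\item[(ii)] If $\E\|X\|<\infty$, then $\Span(K^{\rm IR})\subseteq\Span(\Lambda)$.
\item[(iii)] Under Assumption~\ref{a3}, $\lambda_{d_1}(\Lambda)$ exceeds a positive constant depending only on $\kappa$ and $C_0$.
\end{enumerate}
\end{proposition}

Guo et al.\ assume that $K^{\rm IR}$ has rank $d_1$, so their conditions imply Assumption~\ref{a2}. They also bound the eigenvalues of $K^{\rm IR}$ from above, which forces $d_1\asymp p$ because its trace is $p$. No such restriction arises here.

The next two propositions control the two factors of our estimator.

\begin{proposition}\label{p2}
Under Assumption~\ref{a1}, let $p\le t\le cnq$. With probability at least $1-Ce^{-t}$, system \eqref{cal} has exactly one positive solution, and
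\[
\|\hat\Sigma-\Sigma\|\le C\{t/(nq)\}^{1/2}.
\]
\end{proposition}

For the same estimator, Proposition~3 of Guo et al.\ gives $O_p(pn^{-1/2})$. The new order is that of a sample covariance matrix of $nq$ independent normal vectors. For $q=1$ it agrees with the optimal bound of Lau and Ramachandran (2025) for Tyler's estimator.

\begin{proposition}\label{p3}
Under Assumption~\ref{a1}, let $p\le t\le cn$. With probability at least $1-Ce^{-t}$, there are $L$ and $R$ such that
\[
\hat\Lambda=(\Gamma+L)(\Gamma+L)^\top+R,\qquad\|L\|\le C(t/n)^{1/2},\qquad\|R\|\le Cb_t .
\]
\end{proposition}

Together they give our main theorem and its consequence for subspaces.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, let $p\le t\le cn$. With probability at least $1-Ce^{-t}$,
\[
\|\hat\Sigma^{-1}\hat\Lambda-\Sigma^{-1}\Lambda\|\le C\Bigl\{\Bigl(\frac{\|\Lambda\|t}{n}\Bigr)^{1/2}+\frac{t+(tq)^{1/2}}{n}\Bigr\}.
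\]
In particular, the error is $O_p\{(p/n)^{1/2}+(pq)^{1/2}/n\}$ whenever $p=o(n)$.
\end{theorem}

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $t\ge p$,
\[
\PP\bigl\{\|P_{\hat B_1}-P_{B_1}\|>C(t/p)^{1/2}\psi_n(\lambda)\bigr\}\le Ce^{-t},\qquad
\E\|P_{\hat B_1}-P_{B_1}\|\le C\min\{1,\psi_n(\lambda)\}.
\]
If $q\ge2$ and the row and column signals are both at least $\lambda$, then
\[
\E\|P_{\hat B_2\otimes\hat B_1}-P_{B_2\otimes B_1}\|\le C\min\bigl[1,\{(p+q)/(n\lambda)\}^{1/2}\bigr].
\]
\end{corollary}

The constants do not depend on $d_1$, $d_2$, the ratio $\|\Lambda\|/\lambda$ or the law of $\xi$. The operator in Theorem~\ref{t1} differs from that of Guo et al., but the target and loss in Corollary~\ref{c1} are theirs. For $p=q$ and $\lambda\asymp1$, the best case $(p^4/n)^{1/3}$ of \eqref{old} is replaced by $(p/n)^{1/2}$.

These bounds cannot be improved. Let $\mathcal P_d(\lambda)$ be the set of laws that satisfy Assumption~\ref{a1} with $d_1=d_2=d$ and $\lambda_d(\Lambda)\ge\lambda$.

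\begin{theorem}\label{t2}
For each $d\ge1$ there is $c_d>0$ such that, for all $n\ge4$, $p>d$, $q\ge d$ and $0<\lambda\le c_d$,
\[
c_d\min\{1,\psi_n(\lambda)\}\le\inf_{\hat P}\sup_{\mathcal P_d(\lambda)}\E\|\hat P-P_{B_1}\|\le C\min\{1,\psi_n(\lambda)\},
\]
where the infimum is over all estimators. If $q>d$ and the column signal is also required to be at least $\lambda$, the minimax risk for the central tensor subspace has order $\min[1,\{(p+q)/(n\lambda)\}^{1/2}]$. Both lower bounds hold even when $X$ is known to have independent standard normal entries.
\end{theorem}

Thus the row subspace is uniformly consistently estimable if and only if $n\lambda\gg p+(pq)^{1/2}$. When $p+(pq)^{1/2}\ll n\lambda\le q$, it can be recovered although the column subspace cannot. The same signal strength suffices to select the dimension.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, if $p\le t\le cn$ and $Cb_t\le\tau\le\lambda/2$, then $\PP(\hat d_1=d_1)\ge1-Ce^{-t}$. In particular, $\PP(\hat d_1=d_1)\to1$ if $b_p=o(\tau)$ and $\tau\le\lambda/2$.
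\end{theorem}

Finally we return to MESIR itself.

\begin{theorem}\label{t4}
Let Assumptions~\ref{a1} and~\ref{a3} hold with $H,d_1,d_2$ fixed and $p+q=o(n)$, and let $\min_{s\ne s'}\|M_s-M_{s'}\|_F$ be bounded away from zero. Suppose that \eqref{mesir} uses a partition into intervals $\hat J_s$ that depends only on the responses, and that the law of $Y$ gives mass $o_p(1)$ to each $\hat J_s\triangle J_s$. Then
\[
\|P_{\hat B_1^{\rm M}}-P_{B_1}\|=O_p\{(p/n)^{1/2}+q/n\}.
\]
\end{theorem}

This covers fixed slices, and slices of equal size for a continuous response. For fixed $H$, the bound \eqref{old} does not tend to zero.

\section{Conclusion and Future Work}

We have determined the minimax rates for the row, column and central tensor subspaces under matrix elliptical laws. Heavy tails and unknown location and scatter cost only a constant factor relative to the standard normal design. The lower bounds concern fixed $d_1=d_2$ and the worst radial law. We have not determined the sharp rate for growing structural dimensions or for an individual heavy-tailed law. The upper bounds extend to tensors in Appendix~\ref{ext}, where we do not claim optimality. The choice of kernel bandwidth and the finite-sample behaviour of the method remain to be studied numerically.

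\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49, 944--67.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 60--89.

Chen, X., Zhang, J. and Zhou, W. (2022). High-dimensional elliptical sliced inverse regression in non-Gaussian distributions. \emph{J. Bus. Econ. Statist.} 40, 1204--15.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Struct. Algor.} 22, 60--5.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. \emph{J. Mult. Anal.} 133, 216--31.

D\"urre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statist. Prob. Lett.} 111, 80--5.

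Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. In \emph{Proc. 29th Conf. Learning Theory}.

Guo, D., Li, W., Wang, Y. and Zhou, W. (2026). Matrix elliptical sliced inverse regression: structured dimension reduction for heavy-tailed data. arXiv preprint, November 2026.

He, Y., Wang, Y., Yu, L., Zhou, W. and Zhou, W.-X. (2025). A new non-parametric Kendall's tau for matrix-valued elliptical observations. \emph{Bernoulli} 31.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Lau, L. C. and Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

Li, B., Kim, M. K. and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. \emph{Ann. Statist.} 38, 1094--121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Am. Statist. Assoc.} 86, 316--27.

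Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49, 1--20.

Liu, J., Zhang, Y. and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Solea, E., Christou, E. and Song, J. (2026). Robust inverse regression for multivariate elliptical functional data. \emph{Statist. Sinica} 36, 1023--42.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--51.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, H., Ni, L. and Tsai, C.-L. (2008). Improving dimension reduction via contour-projection. \emph{Statist. Sinica} 18, 299--311.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. \emph{J. Am. Statist. Assoc.} 105, 1455--66.
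\par}

\appendix

\section{Technical Lemmas}

We use the moment forms of the Hoeffding, Bernstein and Hanson--Wright inequalities, symmetrization, and Gaussian and spherical concentration (Vershynin, 2018). Moment bounds are converted to tail bounds by $\PP(\|A\|>e\|A\|_{L^t})\le e^{-t}$.

Since $\Sigma^{-1/2}D_e\Omega^{-1/2}$ is spherical and almost surely nonzero, $D_e$ is a positive multiple of
\[
W_e=\Sigma^{1/2}V_e\Omega^{1/2},
\]
where $V_e$ is uniform on the sphere of radius $(pq)^{1/2}$. Moreover $S_e=\ell_eW_e$ with $\kappa^{-1/2}\le\ell_e\le\kappa^{1/2}$. For the disjoint pairs $e_i$ we write $V_i,W_i,\ell_i$, and put
\[
\alpha_i=\ell_i\phi(T_{e_i}),\qquad G_i=W_i\otimes\alpha_i\qquad(i=1,\dots,m).
\]
The pairs $(V_i,\alpha_i)$ are independent and identically distributed, $\|\alpha_i\|\le C$ and $\E G_i=\Gamma$. We use nothing about the dependence between $V_i$ and $\alpha_i$. Two standard devices recur.

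\emph{Gaussian comparison.} Independent standard Gaussian matrices can be realized as $Z_i=r_iV_i$, with independent radii of mean $\mu\ge(2/\pi)^{1/2}$. Let $\Xi$ be linear in $(V_i)_i$, or a sum of terms bilinear in $(V_i,V_j)$ with $i\ne j$. Then $\E\{\Xi(Z)\mid V\}$ equals $\mu\Xi(V)$ or $\mu^2\Xi(V)$. Jensen's inequality gives $\|\Xi(V)\|_{L^s}\le2\|\Xi(Z)\|_{L^s}$ for any seminorm.

\emph{Nets.} Consider a random multilinear map on at most four Euclidean spaces of total dimension at most $Cs$. Its norm is at most twice its maximum over a product of $1/8$-nets, which has at most $e^{Cs}$ points. Hence the $L^s$ norm of its norm is at most $C$ times the largest $L^s$ norm at fixed unit arguments. The same holds for a symmetric matrix and its quadratic form.

\begin{lemma}\label{l1}
With suprema over unit vectors, define
\[
A_1=\sup_{x,y,a}\sum_ia_i\,x^\top W_iy,\qquad
A_2=\sup_{x,x',a,a'}\sum_{i\ne j}a_ia_j'\,x^\top W_iW_j^\top x',\qquad
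A_3=\Bigl\|\sum_iV_iV_i^\top\Bigr\|^{1/2}.
\]
If $p\le mq$, then $\|A_3\|_{L^{2mq}}\le C(mq)^{1/2}$. If $p\le m$, then
\[
\|A_1\|_{L^{2m}}\le C(m+q)^{1/2},\qquad\|A_2\|_{L^m}\le C\{m+(mq)^{1/2}\}.
\]
For all $\beta,\beta'\in\cH^m$, with $\|\beta\|^2=\sum_i\|\beta_i\|^2$,
\begin{equation}\label{mult}
\Bigl\|\sum_iW_i\otimes\beta_i\Bigr\|\le A_1\|\beta\|,\qquad
\Bigl\|\sum_{i\ne j}\langle\beta_i,\beta_j'\rangle W_iW_j^\top\Bigr\|\le A_2\|\beta\|\|\beta'\|.
\end{equation}
\end{lemma}

\begin{proof}
For the moment bounds, replace $V_i$ by $Z_i$. The variable $A_3$ is the norm of a bilinear form on $\R^p\times\R^{mq}$. At fixed arguments, this form and the one defining $A_1$ are normal with bounded variance. Apply nets with $s=2mq$ and $s=2(m+q)$, respectively.

The form defining $A_2$ is a Gaussian quadratic form. Its matrix is the Kronecker product of the off-diagonal part of $aa'^\top$, of $\Sigma^{1/2}xx'^\top\Sigma^{1/2}$ and of $\Omega$. This matrix has trace zero, Frobenius norm at most $Cq^{1/2}$ and operator norm at most $C$. The $L^s$ norm of the form is therefore at most $C\{(qs)^{1/2}+s\}$. Apply nets with $s=m$.

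For \eqref{mult}, expand $\beta_i$ and $\beta_i'$ in an orthonormal basis of $\cH$ and apply the definitions to each coordinate. Then sum the squares for the first bound, and use the Cauchy--Schwarz inequality for the second.
\end{proof}

\begin{lemma}\label{l2}
We have $\|\Gamma\|\le C$. Let $P$ be the projector onto the range of $\Gamma^\top$, and put
\[
E_i=G_i-\Gamma,\qquad\bar E=\frac1m\sum_iE_i,\qquad Q=\frac1{m(m-1)}\sum_{i\ne j}E_iE_j^\top .
\]
For $p\le t\le m$,
\[
\|\bar EP\|_{L^t}\le C(t/n)^{1/2},\qquad\|\bar E\|_{L^{2t}}\le C\{(t+q)/n\}^{1/2},\qquad\|Q\|_{L^t}\le Cb_t .
\]
\end{lemma}

\begin{proof}
Fix a unit $x\in\R^p$. Write $a\in\R^q\otimes\cH$ as $\sum_ha_h\otimes f_h$ with $(f_h)$ orthonormal. Then $(x^\top G_ia)^2\le C\sum_h(x^\top W_ia_h)^2$. By Minkowski's inequality, $\|x^\top G_ia\|_{L^s}^2\le Cs\|a\|^2$ for $s\ge2$. Thus $\|\Gamma\|\le C$, and the vectors $y_i=E_i^\top x$ satisfy
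\begin{equation}\label{weak}
\Bigl\|\sum_{i\in I}\langle y_i,a\rangle\Bigr\|_{L^t}\le C(mt)^{1/2}\|a\|
\end{equation}
for every $I\subseteq\{1,\dots,m\}$. As $P$ has rank at most $p$, nets give the bound on $\bar EP$.

Let $g_i$ be independent standard normal variables. Given the data, $\|\sum_{i\in I}g_iG_i^\top x\|$ has mean at most $CA_3$. By \eqref{mult} it is $CA_1$-Lipschitz in $(g_i)$. Symmetrization, Gaussian concentration and Lemma~\ref{l1} give
\begin{equation}\label{strong}
\Bigl\|\sum_{i\in I}y_i\Bigr\|_{L^{2t}}\le C\bigl[(mq)^{1/2}+\{t(m+q)\}^{1/2}\bigr]\le C\{m(t+q)\}^{1/2},
\end{equation}
where we used $t\le m$. A net in $x$ gives the bound on $\bar E$.

Finally, for a uniformly random subset $I$,
\[
\sum_{i\ne j}\langle y_i,y_j\rangle=4\,\E_I\Bigl\langle\sum_{i\in I}y_i,\sum_{j\notin I}y_j\Bigr\rangle .
\]
For fixed $I$ the two sums are independent. Apply \eqref{weak} conditionally on the second sum, and then \eqref{strong}. The left side has $L^t$ norm at most $Cm\{t(t+q)\}^{1/2}$, and a net in $x$ gives the bound on $Q$.
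\end{proof}

\begin{lemma}\label{l3}
There is an absolute constant $\eta>0$ with the following property. If $p\le cmq$, then with probability at least $1-16e^{-mq}$, every unit $x$ satisfies $\|x^\top V_e\|^2\ge\eta q$ for at least three quarters of all pairs $e$.
\end{lemma}

\begin{proof}
Consider first the $m$ disjoint pairs. For a fixed unit $x_0$ and $4\eta<1$, Lemma~2.2 of Dasgupta and Gupta (2003) gives $\PP(\|x_0^\top V_i\|^2\le4\eta q)\le(4e\eta)^{q/2}$. For small $\eta$, this occurs for $m/16$ or more indices with probability at most $2^m(4e\eta)^{mq/32}\le e^{-2mq}$.

By Lemma~\ref{l1}, $A_3^2\le Cmq$ except with probability $e^{-mq}$. In that case, if $\|x-x_0\|\le\gamma$, at most $C\gamma^2m/\eta$ indices have $\|(x-x_0)^\top V_i\|^2>\eta q$. Fix $\gamma$ so that this number is at most $m/16$. There is a $\gamma$-net with at most $(3/\gamma)^p\le e^{mq}$ points. Hence
\[
\zeta=\sup_xm^{-1}\#\{i:\|x^\top V_i\|^2<\eta q\}
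\]
exceeds $1/8$ with probability at most $2e^{-mq}$.

Let $\zeta_\pi$ be the same quantity after permuting the sample by $\pi$. The corresponding supremum for all pairs is at most $\ave_\pi\zeta_\pi\le1/8+\ave_\pi\ind(\zeta_\pi>1/8)$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l4}
There is a real function $f$ with $f(K)=\Sigma$ and $\|f(A)-f(A')\|\le C\|A-A'\|$ for all symmetric $A,A'$.
\end{lemma}

\begin{proof}
We use an integral representation of the kind given for vectors by D\"urre, Tyler and Vogel (2016). Let $\sigma_a$ and $\omega_b$ be the eigenvalues of $\Sigma$ and $\Omega$. By sign symmetry, $K$ is diagonal in an eigenbasis of $\Sigma$, with entries
\[
p\,\E\frac{\sum_b\sigma_a\omega_bZ_{ab}^2}{\sum_{a',b}\sigma_{a'}\omega_bZ_{a'b}^2},
\]
where the $Z_{ab}$ are independent standard normal variables. Inserting $1/z=\int_0^\infty e^{-sz}ds$ shows that $K=g(\Sigma)$, where
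\[
g(x)=p\int_0^\infty\sum_b\frac{x\omega_b}{1+2sx\omega_b}\,\Pi(s)\,ds,\qquad\Pi(s)=\prod_{a,b}(1+2s\sigma_a\omega_b)^{-1/2}.
\]
Let $x\in I=[1/(2\kappa),2\kappa]$. Then $g'(x)=p\int_0^\infty\sum_b\omega_b(1+2sx\omega_b)^{-2}\Pi(s)\,ds$. Since $\Pi(s)\ge e^{-spq}$, integration over $s\le1/(pq)$ gives $g'(x)\ge c$. Also
\[
g'(x)\le pq\int_0^\infty(1+s/\kappa^2)^{-2-pq/2}ds\le2\kappa^2,\qquad|g''(x)|\le2g'(x)/x\le C .
\]
Let $f$ be $g^{-1}$ times a smooth cutoff that is supported in $g(I)$ and equals one on $g([1/\kappa,\kappa])$. By the preceding bounds, we can arrange that $|f'|$, $|f''|$ and the length of the support are at most $C$. Write $f(x)=\int e^{\mathrm isx}\varphi(s)\,ds$. The Cauchy--Schwarz inequality and Plancherel's identity give $\int|s\varphi(s)|\,ds\le C$. The claim follows from $\|e^{\mathrm isA}-e^{\mathrm isA'}\|\le|s|\,\|A-A'\|$.
\end{proof}

\begin{lemma}\label{l5}
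Let $\Gamma_0$ have range $\Span(\Sigma B_1)$, and put $\lambda_0=\lambda_{d_1}(\Gamma_0\Gamma_0^\top)$. Let $A=(\Gamma_0+L)(\Gamma_0+L)^\top+R$ be symmetric, with $\|L\|\le\epsilon$ and $\|R\|\le\eta$. Then
\[
\lambda_{d_1}(A)\ge(\lambda_0^{1/2}-\epsilon)_+^2-\eta,\qquad\lambda_j(A)\le\epsilon^2+\eta\quad(j>d_1).
\]
If $B$ is $\hat\Sigma^{-1}$ times the matrix of the $d_1$ leading eigenvectors of $A$, then
\[
\|P_B-P_{B_1}\|\le C\bigl(\epsilon\lambda_0^{-1/2}+\eta\lambda_0^{-1}+\|\hat\Sigma-\Sigma\|\bigr).
\]
\end{lemma}

\begin{proof}
The eigenvalue bounds follow from Weyl's inequalities. For the last claim we may assume that the sum in parentheses is below a small constant. Let $P_0$ project onto the range of $\Gamma_0$. The $d_1$ leading left singular vectors of $\Gamma_0+L$ can be written as $U_1=(\Gamma_0+L)N$ with $\|N\|\le(\lambda_0^{1/2}-\epsilon)^{-1}$. Hence $\|(I-P_0)U_1\|\le2\epsilon\lambda_0^{-1/2}$. The eigengap of $A-R$ at $d_1$ is at least $\lambda_0/2$. By the Davis--Kahan theorem, the leading eigenprojector $P_1$ of $A$ satisfies $\|P_1-P_0\|\le C(\epsilon\lambda_0^{-1/2}+\eta\lambda_0^{-1})$.

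A unit vector in $\Span(B)$ equals $\hat\Sigma^{-1}x$ with $x=P_1x$ and $\|x\|\le C$. Its distance from $\Sigma^{-1}P_0x\in\Span(B_1)$ is at most $C(\|P_1-P_0\|+\|\hat\Sigma-\Sigma\|)$. The two subspaces have equal dimension, so the claim follows.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{p1}}

We drop the subscript $12$ from $D,S,T$ and $\rho$.

(i) Let $O=2P_{\Sigma^{1/2}B_1}-I$. The map $X\mapsto M+\Sigma^{1/2}O\Sigma^{-1/2}(X-M)$ preserves the law of $X$ and the value of $B_1^\top X$. By \eqref{model} it preserves the law of $(X,Y)$. Applied to both $X_1$ and $X_2$, it fixes $T$, and it changes the sign of $x^\top S$ whenever $x^\top\Sigma B_1=0$. Thus $x^\top\Gamma=0$ for such $x$. The norm bound is in Lemma~\ref{l2}.

(ii) For a finite signed measure $\nu$ on $\R^2$, the quantity $\|\int\phi\,d\nu\|^2$ is the integral of the squared modulus of its Fourier transform against a normal density. Hence
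\begin{equation}\label{char}
\textstyle\int\phi\,d\nu=0\quad\text{implies}\quad\nu=0 .
\end{equation}
If $x^\top\Lambda x=0$, then \eqref{char}, applied to each entry of $x^\top S$, gives $\E(x^\top S\mid T)=0$. Since $\rho$ is a function of $T$ and $D=\rho S$ is integrable, $\E(x^\top D\mid T)=0$. Almost surely $Y_1$ is a function of $F(Y_1)$, so $x^\top\{\E(X\mid Y)-M\}=0$. Therefore $x^\top K^{\rm IR}x=0$.

(iii) Here constants also depend on $C_0$. For unit $x,y$, the $L^2$ norms of $x^\top Dy$, $x^\top Sy$ and $\rho$ are at most $C$. Let $J$ be a left half-line, $a=\PP(Y\in J)$ and $0<\gamma<1$. Since $\PP\{F(Y)\le z\}\le z$ for $z\ge0$, we have $\ind(Y\in J)=\ind\{F(Y)\le a\}$ almost surely, and $\PP\{a<F(Y)\le a+\gamma\}\le\gamma$.

Let $r_a$ equal one up to $a$ and zero after $a+\gamma$, and be linear in between. Let $\chi:\R\to[0,1]$ be continuous, compactly supported and equal to one on $[\log\gamma,-\log\gamma]$. For $f_a(z)=r_a(z_1)e^{z_2}\chi(z_2)$,
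\[
|x^\top Dy\,\ind(Y_1\in J)-x^\top Sy\,f_a(T)|\le|x^\top Dy|\,\ind\{a<F(Y_1)\le a+\gamma\text{ or }\rho>1/\gamma\}+\gamma|x^\top Sy| .
\]
The right side has mean at most $C\gamma^{1/2}$.

Consider the space of continuous functions on $[0,1]\times\R$ that vanish at infinity. By \eqref{char} and the Hahn--Banach theorem, $\cH$ is dense in it. The family $\{f_a:0\le a\le1\}$ is compact in it. So each $f_a$ is uniformly within $\gamma$ of some $f\in\cH$ with $\|f\|\le C_\gamma$, where $C_\gamma$ depends only on $\gamma$. Also $|\E\{x^\top Sy\,f(T)\}|\le\|f\|(x^\top\Lambda x)^{1/2}$. It follows that
\[
\|x^\top\E\{(X-M)\ind(Y\in J)\}\|\le C\gamma^{1/2}+C_\gamma(x^\top\Lambda x)^{1/2}.
\]
Twice this bound holds for every interval $J$. By Assumption~\ref{a3}, for every unit $x$ in some $d_1$-dimensional space, the left side is at least $c$ for one of the $J_s$. A small fixed $\gamma$ proves the claim. \qed

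\subsection{Proof of Proposition~\ref{p2}}

Put $\epsilon=\{t/(nq)\}^{1/2}$, which we may take to be below a small constant.

\medskip\noindent\textbf{Part I: a diagonal reference matrix.}
Let $\hat N=p\ave_e(D_eD_e^\top/\|\Sigma^{-1/2}D_e\|_F^2)$. Invariance of $V_e$ under left rotations gives $\E\hat N=\Sigma$. For a unit $x$ and $A\in\{I,\Sigma^{-1/2}\}$, put
\[
h(V_e)=(pq)^{1/2}\|x^\top W_e\|/\|AW_e\|_F .
\]
Then $x^\top\hat Kx$ and $x^\top\hat Nx$ both have the form $q^{-1}\ave_eh(V_e)^2$. Because $\|AW_e\|_F\asymp(pq)^{1/2}$, the function $h$ is $C$-Lipschitz on the sphere and $\E h\le Cq^{1/2}$. By spherical concentration,
\[
h^2-\E h^2=2(\E h)(h-\E h)+\{(h-\E h)^2-\operatorname{var}h\}
\]
is the sum of a centred sub-Gaussian variable of scale $Cq^{1/2}$ and a centred sub-exponential variable of scale $C$. Its average over $m$ disjoint pairs has $L^t$ norm at most $C\{(qt/m)^{1/2}+t/m\}\le Cq\epsilon$. The average over all pairs is a mean of such averages over permutations, so it obeys the same bound. By nets, with probability at least $1-2e^{-t}$,
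\[
\|\hat K-K\|+\|\hat N-\Sigma\|\le C\epsilon .
\]
We work on this event and that of Lemma~\ref{l3}. By Lemma~\ref{l4}, the matrix $\tilde\Sigma=f(\hat K)=\sum_a\tilde\sigma_a\hat u_a\hat u_a^\top$ satisfies $\|\tilde\Sigma-\Sigma\|\le C\epsilon$.

\medskip\noindent\textbf{Part II: stability of the calibration in the maximum norm.}
Define
\[
w_{ea}=\frac{p\,\|\hat u_a^\top D_e\|^2}{\tilde\sigma_a\|\tilde\Sigma^{-1/2}D_e\|_F^2},\qquad\text{so that}\quad\sum_aw_{ea}=p .
\]
Replacing $\tilde\Sigma$ by $\Sigma$ inside the Frobenius norm changes it by a factor $1+O(\epsilon)$, uniformly in $e$. Hence $\ave_ew_{ea}=\{1+O(\epsilon)\}\hat u_a^\top\hat N\hat u_a/\tilde\sigma_a$. Lemma~\ref{l3}, with $x$ proportional to $\Sigma^{1/2}\hat u_a$, shows that $w_{ea}\ge c$ for at least three quarters of the pairs. Thus, for all $a,b$ and a constant $c_1\in(0,1)$,
\begin{equation}\label{overlap}
|\ave_ew_{ea}-1|\le\epsilon_1:=C\epsilon,\qquad o_{ab}:=\ave_e\min(w_{ea},w_{eb})\ge c_1 .
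\end{equation}
With $\hat\sigma_a=\tilde\sigma_az_a$, system \eqref{cal} becomes $z=\Psi(z)$ and $\sum_a\tilde\sigma_az_a=p$, where
\[
\Psi_a(z)=\ave_ew_{ea}h_e(z),\qquad h_e(z)=\Bigl(p^{-1}\sum_bw_{eb}/z_b\Bigr)^{-1}.
\]
The harmonic mean $h_e(z)$ lies between $z_-=\min_az_a$ and $z_+=\max_az_a$. As in Doeblin's coupling argument, we cancel the common part $\min(w_{ea},w_{eb})$ and obtain
\begin{equation}\label{contract}
\Psi_a(z)-\Psi_b(z)\le(1+\epsilon_1-o_{ab})z_+-(1-\epsilon_1-o_{ab})z_-\le(1-c_1)(z_+-z_-)+2\epsilon_1z_+ .
\end{equation}
Every positive fixed point therefore has $c_1(z_+-z_-)\le2\epsilon_1z_+$. Since $\sum_a\tilde\sigma_a=p\{1+O(\epsilon)\}$, the trace constraint gives $\max_a|z_a-1|\le C\epsilon$. Hence $\|\hat\Sigma-\Sigma\|\le C\epsilon$.

\medskip\noindent\textbf{Part III: existence and uniqueness.}
The set $\mathcal C=\{z>0:z_+\le2z_-,\ \sum_a\tilde\sigma_az_a=p\}$ is compact and convex. If $5\epsilon_1\le c_1$ and $z\in\mathcal C$, then \eqref{contract} gives
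\[
\max_a\Psi_a(z)-\min_a\Psi_a(z)\le(1-\epsilon_1)z_-\le\min_a\Psi_a(z).
\]
So $\Psi$, rescaled to meet the trace constraint, maps $\mathcal C$ into itself. Brouwer's theorem yields $z\in\mathcal C$ and $\gamma>0$ with $\Psi(z)=\gamma z$. The identity $\sum_a\Psi_a(z)/z_a=p$ forces $\gamma=1$.

For uniqueness, repeat Part~II with one solution in place of $(\tilde\sigma_a)$. Then \eqref{overlap} holds with $\epsilon_1=0$ and some $c_1>0$. By \eqref{contract}, any other solution is proportional to it, and hence equal to it. \qed

\subsection{Proof of Proposition~\ref{p3}}

By Proposition~\ref{p2} and the Dvoretzky--Kiefer--Wolfowitz inequality, there is an event $\mathcal E$ of probability at least $1-Ce^{-t}$ on which
\[
\sup_y|\hat F(y)-F(y)|+\max_e|\log(\hat\rho_e/\rho_e)|\le C(t/n)^{1/2}.
\]
We can write $\hat S_{e_i}\otimes\phi(\hat T_{e_i})=W_i\otimes\hat\alpha_i$, where $\hat\alpha_i=\ell_i(\rho_{e_i}/\hat\rho_{e_i})\phi(\hat T_{e_i})$. On $\mathcal E$, the differences $\beta_i=\hat\alpha_i-\alpha_i$ satisfy $\|\beta_i\|\le\delta:=C(t/n)^{1/2}\le C$. They depend on the whole sample, which causes no difficulty because \eqref{mult} holds for all $\beta$ at once. The statistic with the true weights is
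\[
\Lambda^\circ=\frac1{m(m-1)}\sum_{i\ne j}G_iG_j^\top=\Gamma\Gamma^\top+(\bar EP)\Gamma^\top+\Gamma(\bar EP)^\top+Q .
\]
We show that, on $\mathcal E$,
\begin{equation}\label{lin}
\hat\Lambda=\Gamma\Gamma^\top+L\Gamma^\top+\Gamma L^\top+R_0,\qquad\|L\ind_{\mathcal E}\|_{L^t}\le C(t/n)^{1/2},\qquad\|R_0\ind_{\mathcal E}\|_{L^t}\le Cb_t .
\end{equation}

Suppose first that $q\ge m$. We have $\langle\hat\alpha_i,\hat\alpha_j\rangle-\langle\alpha_i,\alpha_j\rangle=\langle\beta_i,\hat\alpha_j\rangle+\langle\alpha_i,\beta_j\rangle$. The second inequality in \eqref{mult} gives $\|\hat\Lambda-\Lambda^\circ\|\le C\delta A_2/m$, which has $L^t$ norm at most $C(tq)^{1/2}/n$. With Lemma~\ref{l2}, this proves \eqref{lin} for $L=\bar EP$.

Now suppose that $q<m$. Put $\Delta=m^{-1}\sum_iW_i\otimes\beta_i$, so that $\|\Delta\|\le\delta A_1m^{-1/2}$ and $\|\Delta\ind_{\mathcal E}\|_{L^{2t}}\le C\delta$. Adding and subtracting the diagonal terms gives
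\[
\hat\Lambda-\Lambda^\circ=\frac m{m-1}\bigl\{\Delta(\Gamma+\bar E)^\top+(\Gamma+\bar E)\Delta^\top+\Delta\Delta^\top\bigr\}-\sum_i\frac{\|\hat\alpha_i\|^2-\|\alpha_i\|^2}{m(m-1)}W_iW_i^\top .
\]
Take $L=\bar EP+m\Delta/(m-1)$. Then
\[
\|R_0\|\le\|Q\|+C\bigl(\|\Delta\|\|\bar E\|+\|\Delta\|^2+\delta A_3^2/m^2\bigr).
\]
By Lemmas~\ref{l1} and~\ref{l2} and the Cauchy--Schwarz inequality,
\[
\|R_0\ind_{\mathcal E}\|_{L^t}\le C\bigl[b_t+\delta\{(t+q)/n\}^{1/2}+\delta^2+\delta q/m\bigr].
\]
Since $q/m\le(q/m)^{1/2}$, this is at most $Cb_t$, and \eqref{lin} follows.

The decomposition \eqref{lin} is linear in $(L,R_0)$, and the same event $\mathcal E$ serves for every ordering of the sample. By Minkowski's inequality, \eqref{lin} also holds for averages over permutations. Finally, apply Markov's inequality and set $R=R_0-LL^\top$. \qed

\subsection{Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}

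On the events of Propositions~\ref{p2} and~\ref{p3}, we have $\|\hat\Sigma^{-1}\|\le2\kappa$ and
\[
\|\hat\Sigma^{-1}\hat\Lambda-\Sigma^{-1}\Lambda\|\le C\bigl(\|\Gamma\|\|L\|+\|L\|^2+\|R\|+\|\Lambda\|\|\hat\Sigma-\Sigma\|\bigr).
\]
Theorem~\ref{t1} follows because $\|\Gamma\|^2=\|\Lambda\|\le C$.

Under Assumption~\ref{a2}, the range of $\Gamma$ is $\Span(\Sigma B_1)$. Lemma~\ref{l5} bounds the subspace error by $C[\{t/(n\lambda)\}^{1/2}+b_t/\lambda]$. As the error is at most one, the term $t/(n\lambda)$ can be absorbed in its square root. This proves the tail bound for $t\le cn$. For $t>cn$ it is trivial after enlarging $C$, because $\lambda\le C$. Integration gives the bound on the mean. The error for the central tensor subspace is at most the sum of the two mode errors, and $(pq)^{1/2}\le p+q$. \qed

\subsection{Proof of Theorem~\ref{t2}}

The upper bounds are in Corollary~\ref{c1}. In this proof, constants depend only on $d$.

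\medskip\noindent\textbf{Part I: a normal submodel and its signal.}
Let $X$ have independent standard normal entries. For $j<d$, let $u_j\in\R^p$ and $v_j\in\R^q$ be the $j$th coordinate vectors. Let $u_d=u$ be a unit vector and $v_d=v$ a nonzero vector, both vanishing in their first $d-1$ coordinates. Take $\iota$ uniform on $\{1,\dots,d\}$ and $\varepsilon\sim N(0,1)$, independent of each other and of $X$. Set
\[
Y^*=u_\iota^\top Xv_\iota+\varepsilon,\qquad Y=\iota+\Phi(Y^*).
\]
Observing $Y$ is equivalent to observing $(\iota,Y^*)$, and \eqref{model} holds with $B_1=(u_j)$ and $B_2=(v_j)$. We claim that
\begin{equation}\label{signal}
\lambda_d(\Lambda)\ge c_2\min(1,\|v\|^2).
\end{equation}

Put $\bar v_j=v_j/\|v_j\|$, $Z=D_{12}/2^{1/2}$ and $w_j=u_j^\top Z\bar v_j$, and drop the subscript $12$. Given $Z$ and $\iota_1=j$, the variable $F(Y_1)$ is distributed as
\[
d^{-1}\bigl[j-1+\Phi\{\gamma_jw_j+(1-\gamma_j^2)^{1/2}\varepsilon\}\bigr],\qquad\gamma_j=\|v_j\|\{2(1+\|v_j\|^2)\}^{-1/2}.
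\]
The function $f=\phi\{(2,0)\}$ has unit norm, and $f(T)=f_1\{F(Y_1)\}f_2(\rho)$ with $f_1(z)=e^{-(2-z)^2/2}$ and $f_2(\rho)=e^{-(\log\rho)^2/2}$. Let $h_j(w_j)=\E[f_1\{F(Y_1)\}\mid Z,\iota_1=j]$. Since $f_1'\ge2e^{-2}$ on $[0,1]$, the function $h_j$ is increasing, and $h_j(w)-h_j(-w)\ge c\gamma_j$ for $w\ge1/2$. Changing the sign of $w_j$ affects neither $\rho$ nor the other $w_i$. Therefore
\[
\E\{u_j^\top S\bar v_j\,f(T)\}=\frac1{2^{1/2}d}\,\E\Bigl[\frac{|w_j|f_2(\rho)}{\rho}\{h_j(|w_j|)-h_j(-|w_j|)\}\Bigr]\ge c\gamma_j .
\]
For the inequality we restricted to the event that $1/2\le|w_j|\le2$ and $1/4\le\|Z\|_F(pq)^{-1/2}\le4$, whose probability exceeds $1/4$. For $i\ne j$, sign symmetry gives $\E\{u_i^\top S\bar v_j\,f(T)\}=0$. The vectors $\bar v_j\otimes f$ are orthonormal, so $\|\Gamma^\top\sum_jx_ju_j\|^2\ge c\sum_jx_j^2\gamma_j^2$. This proves \eqref{signal}. The same argument bounds the column signal.

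\medskip\noindent\textbf{Part II: divergence after mixing over the column direction.}
Put $q'=q-d+1$, and give the free coordinates of $v$ the prior $N(0,\theta^2I/q')$. Fix $\eta>0$ with $(e\eta)^{1/2}\le1/8$, and put $\theta^2=\lambda/(c_2\eta)$. Chernoff's bound gives $\PP(\|v\|^2<\eta\theta^2)\le1/8$. For $\lambda\le c_2$, the law of $(X,Y)$ thus lies in $\mathcal P_d(\lambda)$ with prior probability at least $7/8$.

Let $\mathbb Q_u$ be the resulting mixture law of the sample. Condition on the labels, and suppose that $\nu\le n$ of them equal $d$. Let $Z_u$ be the $\nu\times q'$ matrix whose rows are the last $q'$ entries of $u^\top X_i$ for these observations, and put $A_u=Z_uZ_u^\top/q'$. Given the predictors, the corresponding vector of responses $Y_i^*$ is $N(0,C_u)$ with $C_u=I+\theta^2A_u$. The other responses are conditionally independent of it, with a law free of $u$.

Let $\vartheta$ be the angle between $u$ and $u'$. The matrices $C_u$ and $C_{u'}$ have the same law, so their expected log-determinants cancel. Also $\E(A_u\mid Z_{u'})=A_{u'}\cos^2\vartheta+I\sin^2\vartheta$. Hence
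\[
\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})=\tfrac12\E\tr\{C_{u'}^{-1}(C_u-C_{u'})\}=\tfrac12\theta^2\sin^2\vartheta\;\E\tr\{(I+\theta^2A_{u'})^{-1}(I-A_{u'})\}.
\]
For $x\ge0$,
\[
\frac{1-x}{1+\theta^2x}\le\min\Bigl\{1,\ \frac{1-x}{1+\theta^2}+\theta^2(1-x)^2\Bigr\}.
\]
Given $\nu$, we have $\E\tr(I-A_{u'})=0$ and $\E\tr\{(I-A_{u'})^2\}=\nu(\nu+1)/q'$. It follows that
\begin{equation}\label{kl}
\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})\le\sin^2\vartheta\,\min(n\theta^2,n^2\theta^4/q')\le Cp\sin^2\vartheta/\psi_n(\lambda)^2 .
\end{equation}

\medskip\noindent\textbf{Part III: reduction to testing.}
The unit ball of $\R^{p-d}$ contains $N\ge16^{p-d}$ points $z_l$ at mutual distances at least $1/16$. For $0<\delta\le1/2$, let $u^{(l)}$ have free coordinates $\{(1-\delta^2\|z_l\|^2)^{1/2},\delta z_l\}$. The sine of the angle between any two of these vectors lies in $[\delta/32,2\delta]$, and it equals the distance between the corresponding projectors $P_{B_1}$.

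Take $\delta=c\min\{1,\psi_n(\lambda)\}$, with $c$ so small that \eqref{kl} is at most $(p-d)\log2\le(\log N)/4$. By Fano's inequality, any test of a uniformly drawn $l$ errs with probability at least $1/2$. Under the joint prior on $(l,v)$, any estimator therefore has error at least $\delta/64$ with probability at least $1/2$. Discarding the values of $v$ with $\|v\|^2<\eta\theta^2$ leaves probability at least $3/8$. Some law in $\mathcal P_d(\lambda)$ thus has risk at least $3\delta/512$.

For the central tensor subspace, $\|P_{B_2\otimes B_1}-P_{B_2'\otimes B_1'}\|\ge\|P_{B_1}-P_{B_1'}\|$ for any $B_2,B_2'$ of rank $d$. The same reduction gives the lower bound $c\min[1,\{p/(n\lambda)\}^{1/2}]$. Transposition gives it with $q$ in place of $p$. \qed

\subsection{Proof of Theorem~\ref{t3}}

Since $t/n\le b_t$, Proposition~\ref{p3} and Lemma~\ref{l5} give $\lambda_j(\hat\Lambda)\le Cb_t$ for $j>d_1$, and $\lambda_{d_1}(\hat\Lambda)\ge3\lambda/4-Cb_t$. This proves the first claim. For the second, take $t=ap$ with $a\ge1$ fixed. Then $b_t\le ab_p=o(\tau)$, and $p/n\le b_p\to0$. Let $n\to\infty$ and then $a\to\infty$. \qed

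\subsection{Proof of Theorem~\ref{t4}}

Constants may now depend on all fixed quantities in the statement. We may take $M=0$, and we have $\E\xi^2\le Cpq$.

\medskip\noindent\textbf{Part I: slice means.}
Put $\mu(J)=\E\{X\ind(Y\in J)\}$, with sample version $\hat\mu(J)$. By the reflection in the proof of Proposition~\ref{p1}(i) and its column analogue, $\mu(J)$ has columns in $\Span(\Sigma B_1)$ and rows in $\Span(\Omega B_2)$. The Cauchy--Schwarz inequality gives $\|\mu(J)\|\le C\PP(Y\in J)^{1/2}$.

Let $N$ be any seminorm and $Z$ a standard Gaussian matrix. Symmetrize, order the sample by response and apply L\'evy's maximal inequality. Then use the symmetry of $X_i$, and Gaussian comparison given the radii. With the supremum over intervals, this gives
\[
\E\sup_JN\{\hat\mu(J)-\mu(J)\}\le C\,\E N\Bigl(n^{-1}\sum_iX_i\Bigr)\le Cn^{-1/2}\,\E N(\Sigma^{1/2}Z\Omega^{1/2}).
\]
Let $\hat\pi_s$ be the sample fraction in $\hat J_s$, and put $P_2=P_{\Omega B_2}$. For $h=(s,s')$, write $\hat M_s-\hat M_{s'}=\Delta_h+E_h$, where $\Delta_h=\mu(\hat J_s)/\hat\pi_s-\mu(\hat J_{s'})/\hat\pi_{s'}$. Then $\|\Delta_h-(M_s-M_{s'})\|=o_p(1)$, and
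\[
\|E_hP_2\|=O_p\{(p/n)^{1/2}\},\qquad\|E_h\|^2=O_p\{(p+q)/n\},\qquad\|E_h\|_F^2=O_p(pq/n).
\]

\medskip\noindent\textbf{Part II: the denominators in \eqref{mesir}.}
Put $a_h=(1+pq/n)^{1/2}/\|\Delta_h+E_h\|_F$. Part~I gives $1/a_h=O_p(1)$. We show that $a_h=O_p(1)$. If $pq\le n$, this follows from $\|\Delta_h+E_h\|\ge c-o_p(1)$.

Let $pq>n$. Split $\xi U=X^\parallel+X^\perp$, where $X^\parallel$ is the orthogonal projection onto the $d_1d_2$-dimensional space of matrices $\Sigma^{1/2}B_1AB_2^\top\Omega^{1/2}$. Given $(Y,X^\parallel,\|X^\perp\|_F)$, the direction of $X^\perp$ is uniform in the orthogonal complement. With $J=J_s\cup J_{s'}$ and any $\gamma>0$,
\[
c\le\|M_s-M_{s'}\|_F\le C\,\E\{\|X^\parallel\|_F\ind(Y\in J)\}\le C\gamma^{1/2}+C\,\PP(Y\in J,\ \xi^2>\gamma pq)^{1/2}.
\]
For a small fixed $\gamma$, the last probability is thus bounded below. Also $\PP(\|X^\perp\|_F^2<\xi^2/2)\le2d_1d_2/(pq)\to0$. With probability tending to one, at least $cn$ observations in $\hat J_s\cup\hat J_{s'}$ therefore have $\|X_i^\perp\|_F^2\ge\gamma pq/2$.

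Write $\hat M_s-\hat M_{s'}=\sum_ic_iX_i$. The $c_i$ depend only on the responses, and $|c_i|\ge1/n$ on the two slices. Condition on all $(Y_i,X_i^\parallel,\|X_i^\perp\|_F)$. Then $\|\sum_ic_iX_i^\perp\|_F^2$ has mean $v=\sum_ic_i^2\|X_i^\perp\|_F^2$ and variance at most $2v^2/(pq-d_1d_2)$. On the event above, $v\ge cpq/n$. Chebyshev's inequality gives $a_h=O_p(1)$.

\medskip\noindent\textbf{Part III: perturbation.}
Form the block matrices $\Gamma_0=(a_h\Delta_h)_h$ and $L=(a_hE_hP_2)_h$. Since $\Delta_hP_2=\Delta_h$, the matrix $\hat K^{\rm IR}$ is a positive multiple of
\[
(\Gamma_0+L)(\Gamma_0+L)^\top+\sum_ha_h^2E_h(I-P_2)E_h^\top .
\]
The range of $\Gamma_0$ lies in $\Span(\Sigma B_1)$, and $1/\lambda_{d_1}(\Gamma_0\Gamma_0^\top)=O_p(1)$ by Assumption~\ref{a3}. Lemma~\ref{l5} and Proposition~\ref{p2} bound the error by $O_p\{(p/n)^{1/2}+(p+q)/n\}$, which is the stated order. \qed

\section{Extension}\label{ext}

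Let $\mathcal X\in\R^{p_1\times\dots\times p_r}$ be tensor elliptical with a positive radial variable. Suppose that the mode-$j$ scatter matrix has trace $p_j\ge2$ and eigenvalues in $[\kappa^{-1},\kappa]$, and that
\[
Y\perp\!\!\!\perp\mathcal X\mid\mathcal X\times_1B_1^\top\cdots\times_rB_r^\top .
\]
Apply our estimator to the mode-$j$ unfolding. Call the result $\hat B_j$, and let $\lambda^{(j)}>0$ be the corresponding signal.

\begin{corollary}
With $C$ depending only on $\kappa$ and $r$,
\[
\E\|P_{\hat B_j}-P_{B_j}\|\le C\Bigl\{\Bigl(\frac{p_j}{n\lambda^{(j)}}\Bigr)^{1/2}+\frac{(p_1\cdots p_r)^{1/2}}{n\lambda^{(j)}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The column scatter of the unfolding is the Kronecker product of the other scatter matrices. The unfolding thus satisfies Assumption~\ref{a1} with $p=p_j$, $q=\prod_{l\ne j}p_l$ and $\kappa^r$ in place of $\kappa$. Apply Corollary~\ref{c1}.
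\end{proof}

For a $p\times p\times p$ predictor with signals of constant order, this gives consistency when $n\gg p^{3/2}$, for any radial law. The tensor bound of Guo et al.\ requires two moments and $n\gg p^{9/2}$.

\end{document}
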